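# Optimal Signal Strength for Group-Level Support Recovery by the Group Lasso under Block Coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact identification of the non-zero groups of a group-sparse signal by the group Lasso, for a fixed dictionary and Gaussian noise of level $\sigma$. Existing coherence-based guarantees beyond the square-root bottleneck require each of the $s$ active groups to exceed the noise by a factor of at least $\sqrt s$. We remove this dependence on $s$ for signals with a random support and random group signs. With $G$ groups of size $d$, a group norm of order $\sigma(\sqrt d+\sqrt{\log G})$ suffices, and the error in every group has the same order. Under a stronger sparsity restriction, the group Lasso attains the minimax strength $\sigma(\sqrt{\log G}+(d\log G)^{1/4})$ whenever $\log d=O(\log G)$. We also reduce the factor $d$ lost in the known sparsity condition to $d^{1/3}$, and prove that this exponent is optimal. The guarantees are non-asymptotic, and their conditions on the dictionary can be checked in polynomial time.

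**Index Terms**— Group Lasso, support recovery, block coherence, primal-dual witness, concentration of measure.

## 1. INTRODUCTION

Many inference tasks ask which of several predefined groups of variables contribute to a set of measurements. We consider the model

$$y=X\beta^*+w,\tag{1}$$

where $X=[X_1\cdots X_G]\in\mathbb R^{n\times p}$ is a fixed dictionary with unit-norm columns and blocks $X_g\in\mathbb R^{n\times d_g}$. The noise $w\sim\mathcal N(0,\sigma^2I)$, with $\sigma>0$, is independent of $\beta^*$. The signal is partitioned accordingly into groups $\beta^*_g\in\mathbb R^{d_g}$. Its group-level support $S=\{g:\beta_g^*\ne0\}$ has $s$ elements. We ask when the group Lasso

$$\widehat\beta\in\arg\min_{\beta\in\mathbb R^p}\ \frac12\|y-X\beta\|^2+\sum_{g=1}^G\lambda_g\|\beta_g\|\tag{2}$$

has group-level support exactly $S$, with no thresholding or refitting.

### 1.1. Related works

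For singleton groups, Candès and Plan [3] proved exact recovery of signals with random support and signs. They require coherence $O(1/\log p)$, sparsity $O(p/(\|X\|^2\log p))$, and non-zero entries of order at least $\sigma\sqrt{\log p}$. Bajwa, Duarte and Calderbank [4] carried this average-case framework over to groups, for noiseless recovery and regression.

The closest result, and to our knowledge the strongest on noisy group-level support recovery in this framework, is Theorem 2.1 of Elyaderani, Jain, Druce, Gonella and Haupt [1], proved in full in [2]. Apart from a small intra-block coherence, it assumes

$$\mu_B\lesssim\frac{\sqrt{d_{\min}}}{d_{\max}\log p},\qquad s\lesssim\min\Big\{\frac{G}{\|X\|^2\log p},\ \frac{d_{\min}}{d_{\max}^2\mu_B^2\log p}\Big\},\tag{3}$$

where $\mu_B$ is the inter-block coherence. With $\lambda_g\propto\sqrt{d_g}$, it requires

$$\|\beta_g^*\|\gtrsim\Big(\sum_{h\in S}\lambda_h^2\Big)^{1/2}\Big(1\vee\sqrt{\frac{s}{d_{\max}\log p}}\Big),\qquad g\in S.\tag{4}$$

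For bounded group sizes, (4) grows essentially linearly in $s$. This gap from [3] is pointed out in [2].

Group-wise error bounds free of $s$ are known under coherence of order $1/s$ [5], which imposes the square-root bottleneck. Gaussian designs are treated in [6]. Minimax thresholds for group selection are known in the normal means model [7, 8], which corresponds to an orthonormal dictionary.

### 1.2. Our Contributions

The table compares orders of magnitude for equal group sizes $d$. Here $L=\log p$ and $\lambda=\sigma(\sqrt d+\sqrt L)$.

| | [1, 2] | Theorem 2.1 below |
|---|---|---|
| Sufficient group norm | $\lambda\sqrt s\,\big(1\vee\sqrt{s/(dL)}\big)$ | $\lambda$ |
| Error in each group | $\lambda\sqrt s$ | $\lambda$ |
| Allowed $s$ if $\lVert X\rVert^2\asymp p/n$ and $\mu_B^2\asymp d/n$ | $n/(d^2L)$ | $n/(dL+d^{4/3}L^{2/3})$ |

A finer choice of $\lambda_g$ recovers groups whose norm is below the noise norm $\sigma\sqrt d$. Theorem 2.1 assumes that the law of the signal is invariant under sign changes of individual groups, and we show that this assumption cannot be dropped. For independent centered directions, the setting of [1, 2], Theorem 2.2 still improves (4) by a factor $\sqrt s$.

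The obstacle is that the dual certificate of (2), unlike that of the Lasso, depends nonlinearly on all signs and on the noise. The new step is a dimension-free bound on the response of the certificate to sign changes (Lemma 3.4).

Several other ingredients are borrowed. The primal-dual witness method is from [9]. Our conditioning estimate follows [10], and the covering argument is in the spirit of [11]. Lemma 3.6 uses the leave-one-out idea, as in [12].

### 1.3. Organization

Section 2 states the guarantees and their converses. Section 3 contains the proofs, and Section 4 lists the remaining gaps.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $[G]=\{1,\dots,G\}$ and $a\vee b=\max\{a,b\}$. The symbol $\lesssim$ hides an absolute constant. Throughout, $G\ge3$, $L=\log p$ and $d=d_{\max}=\max_gd_g$.

Let $D_g=X_g^TX_g$ and $N_g=D_g-I$. Let $H$ be the block matrix with $H_{gh}=X_g^TX_h$ for $g\ne h$ and $H_{gg}=0$. The intra-block, inter-block and quadratic-mean coherences of [4] are

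$$\mu_I=\max_g\|N_g\|,\qquad \mu_B=\max_{g,h}\|H_{gh}\|,\qquad \bar\mu_B^2=\max_g\frac1{G-1}\sum_h\|H_{gh}\|^2\le\mu_B^2 .$$

Our conditions involve

$$\eta^2=s\bar\mu_B^2+\mu_B^2L,\qquad \gamma=\frac{s\|X\|^2}{G},\qquad \omega=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad \kappa=\omega\eta\Big(\sqrt L+\sqrt d\,(\gamma+\eta^2L)\Big).$$

## 2. RECOVERY GUARANTEES

We use the following signal model.

- **M1.** The set $S$ is uniformly distributed over the $s$-element subsets of $[G]$.
- **M2.** Given $S$, the law of $\beta^*$ is unchanged when any one group is multiplied by $-1$.

Thus one may pick arbitrary non-zero groups, depending on $S$ and $X$, and attach an independent random sign to each. Gaussian groups and independent spherically distributed groups are special cases.

**Theorem 2.1.** *There are absolute constants $c_0,C_0>0$, with $C_0c_0^2\le1$, such that the following holds. Let $\beta^*$ obey M1 and M2, let $p^{-2}\le\alpha<1$, and put $\ell=\log(8G/\alpha)$. Assume*

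$$\begin{aligned}
A_1:\ &\mu_I\le\tfrac14,\quad \gamma\le c_0,\quad \kappa\le c_0;\\
A_2:\ &\lambda_g\ge\sigma\big[(1+C_0\kappa^2)\sqrt{d_g}+2\sqrt\ell\big]\quad\text{for all }g\in[G];\\
A_3:\ &\|\beta_g^*\|\ge4\sqrt{\lambda_g^2-\sigma^2d_g}\quad\text{for all }g\in S.
\end{aligned}$$

*Then, with probability at least $1-\alpha$, problem (2) has a unique solution, its group-level support is $S$, and $\|\widehat\beta_g-\beta_g^*\|\le3\lambda_g$ for all $g\in S$.*

Up to absolute constants, $A_1$ is weaker than (3). Indeed, for $\lambda_g\propto\sqrt{d_g}$, condition (3) makes both $\gamma$ and $\omega\eta\sqrt{dL}$ small, and then $\kappa\le3\omega\eta\sqrt{dL}$. For equal group sizes and equal weights, $A_1$ holds if $\mu_I\le1/4$ and

$$\mu_B^2\le\frac{c}{\varphi L},\qquad s\le\frac c\varphi\min\Big\{\frac G{\|X\|^2},\frac1{\bar\mu_B^2}\Big\},\qquad \varphi=L+d^{1/3}L^{2/3},\tag{5}$$

with $c$ a small absolute constant. In particular, the group size costs nothing in (5) when $d\le L$.

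The choice $\lambda_g=2\sigma(\sqrt{d_g}+\sqrt\ell)$ satisfies $A_2$. For this choice, $A_3$ follows from

$$\|\beta_g^*\|\ge8\sigma(\sqrt{d_g}+\sqrt\ell),$$

which does not involve $s$. For equal sizes we may instead take equality in $A_2$. Then $A_3$ asks only for

$$\|\beta_g^*\|^2\gtrsim\sigma^2\big(\ell+\sqrt{d\ell}+\kappa^2d\big).$$

If (5) holds with the larger value $\varphi=L+\sqrt{dL}$, then $\kappa^2\lesssim L/\varphi+dL^2/\varphi^3\lesssim\sqrt{L/d}$. A group norm of order $\sigma(\sqrt L+(dL)^{1/4})$ is therefore sufficient. By Proposition 2.3(a) below, no estimator improves on this order when $\log d\lesssim\log G$.

As an example, take the dictionary of [1], which concatenates the $n\times n$ DCT basis, in singleton groups, with the identity, in groups of size $d$. Here $\mu_I=0$, $\|X\|^2=2$, $\mu_B^2\le2d/n$ and $\bar\mu_B^2\le d/n$. With $\alpha=p^{-2}$ and $\lambda_g=2\sigma(\sqrt{d_g}+\sqrt\ell)$, we have $\omega^2\lesssim1+d/L$. Hence $A_1$ holds when $s+L\le cn/(d(d+L))$. The range obtained in [1] is $s\le cn/(d^3L)$.

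The model of [1, 2] allows the group norms to depend on the signs. To cover this case, consider the following alternative to M2.

- **M2′.** Given $S$, the directions $\beta_g^*/\|\beta_g^*\|$, $g\in S$, are independent and have mean zero. The norms may depend on them arbitrarily.

In [1, 2], centering is phrased through the signs of the entries. It must be understood as in M2′, by the remark at the end of Section 3.2.

**Theorem 2.2.** *The conclusion of Theorem 2.1 also holds under M1, M2′ and $A_1$, provided that $\lambda_g\ge2\sigma(\sqrt{d_g}+\sqrt\ell)$ for all $g$ and*

$$\|\beta_g^*\|\ge C_0\lambda_g\,(1\vee\omega\eta\sqrt s)\qquad\text{for all }g\in S.$$

The weights of [1] are admissible here with $\alpha=p^{-2}$, and (3) gives $\omega\eta\lesssim(dL)^{-1/2}$. So Theorem 2.2 replaces $(\sum_{h\in S}\lambda_h^2)^{1/2}$ in (4) by $\lambda_g$.

The next statement gives the converses. Part (a) is the standard Fano argument, included to cover non-orthogonal dictionaries.

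**Proposition 2.3.** *Let all groups have size $d$ and a common weight $\lambda$.*

*(a) Let $\mu_I\le1/4$, $G'=G-s+1\ge16$ and $0<r^2\le\frac14\sigma^2\big(\log G'\vee\sqrt{d\log G'}\big)$. For some signal obeying M1 and M2, with all active norms equal to $r$, no estimator finds $S$ with probability above $1/2$.*

*(b) For all large $d$ and all integers $k\ge1$, there is a dictionary with $G=2dk+1$, $n<p$, $\mu_I=0$, $\|X\|^2=2$ and $\mu_B^2=1/(G-1)$ that has the following property. Let $s=\lceil2Gd^{-1/3}\rceil$ and $\sigma,\lambda>0$. For every sufficiently large $r$, there is a signal obeying M1 and M2, with active norms $r$, for which (2) fails to recover $S$ with probability at least $1/3$. Thus the exponent $1/3$ in (5) cannot be lowered.*

*(c) Let $d=2$ and $G\to\infty$. There are dictionaries satisfying $A_1$ with $s\asymp G/L$, and signals obeying M1 and M2′ with active norms at least $\sigma s^{1/4}/\sqrt L$, such that for any $\lambda\ge\sigma$, (2) fails to recover $S$ with probability tending to one.*

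## 3. PROOFS

We start from the usual optimality criterion; see [1, Lemma 3.1].

**Lemma 3.1.** *Suppose that $X_S=[X_g]_{g\in S}$ has full column rank and that $b=(b_g)_{g\in S}$ has no zero group. Suppose also that*

$$X_g^T(y-X_Sb)=\lambda_g\frac{b_g}{\|b_g\|}\quad(g\in S),\qquad \|X_j^T(y-X_Sb)\|<\lambda_j\quad(j\notin S).$$

*Then $b$, extended by zero, is the unique solution of (2).*

**The support.** Put $H_j=[H_{jh}]_{h\in S}$ for $j\in[G]$, $H_S=[H_{gh}]_{g,h\in S}$ and $N=\operatorname{diag}(N_g)_{g\in S}$. Then $K:=X_S^TX_S-I=N+H_S$. Define

$$\tau=\max_{j\in[G]}\Big(\sum_{h\in S}\|H_{jh}\|^2\Big)^{1/2},\qquad\rho=\|H_S\|,$$

$$\Gamma=\max_{j\in[G]}\ \max_{m\in\{0,\dots,p\}}\ \max_{c\in[-1,1]^S}\Big(\sum_{h\in S}\Big\|\sum_{g\in S}c_gH_{jg}(4N_g)^mH_{gh}\Big\|^2\Big)^{1/2},$$

and $\theta=\tau+\Gamma+\sqrt d\,\tau\rho^2$. Note that $\|H_j\|\le\tau$ and $\|H_j\|_F\le\sqrt{d_j}\,\tau$.

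Let $E_1$ be the event, provided by Lemma 3.2, that

$$\tau\lesssim\eta,\qquad\rho\lesssim\gamma+\eta\sqrt L,\qquad\Gamma\lesssim\sqrt d\,\eta\gamma+\eta^2L.\tag{6}$$

For small $c_0$, the event $E_1$ and assumption $A_1$ imply

$$\rho\le\tfrac14,\qquad\|K\|\le\tfrac12,\qquad\omega(\theta+\tau\sqrt L)\lesssim\kappa.\tag{7}$$

From now on we work on $E_1$.

**A smoothed witness.** For $x\in\mathbb R^{d_g}$ define

$$F_g(x)=\begin{cases}\lambda_gx/\|x\|,&\|x\|\ge\lambda_g,\\[2pt] \tfrac12\big(3-\|x\|^2/\lambda_g^2\big)x,&\|x\|\le\lambda_g,\end{cases}\qquad\Psi_g(x)=x-F_g(x).$$

Both maps are odd, and $\|F_g(x)\|\le\lambda_g$. Outside the ball of radius $\lambda_g$, the map $\Psi_g$ is block soft thresholding.

With $t=\|x\|/\lambda_g$ and $v=x/\|x\|$, the Jacobian of $\Psi_g$ is

$$(1-t^{-1})I+t^{-1}vv^T\quad(t\ge1),\qquad\tfrac12(t^2-1)I+t^2vv^T\quad(t\le1).\tag{8}$$

It is continuous and has norm at most one. Let $z_\perp=z-\langle v,z\rangle v$. In the two regions, the second derivative in direction $z$ is respectively

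$$\frac{2\langle v,z\rangle z_\perp+\|z_\perp\|^2v}{\lambda_gt^2}\qquad\text{and}\qquad\frac{t\,(2\langle v,z\rangle z+\|z\|^2v)}{\lambda_g}.$$

Both have norm at most $3\|z\|^2/\lambda_g$, so

$$\|\Psi_g(x+z)-\Psi_g(x)-\Psi_g'(x)z\|\le\frac{3\|z\|^2}{2\lambda_g}.\tag{9}$$

Let $F$ and $\Psi$ act blockwise, and put $\xi_j=X_j^Tw$. Since $\|K\|\le1/2$, the contraction mapping theorem gives a unique vector $e$ such that

$$b:=\beta_S^*+e=\Psi(x),\qquad\text{where } x:=\beta_S^*+\xi_S-Ke.\tag{10}$$

The vector $e$ is an odd function of $(\beta_S^*,w)$. It is 2-Lipschitz in $\xi_S$, and hence 3-Lipschitz in $w$.

Set $u=F(x)$ and $r_j=\xi_j-H_je$. From $u=x-b$ we obtain

$$u=\xi_S-(I+K)e=X_S^T(y-X_Sb),\qquad D_ge_g=r_g-u_g\quad(g\in S).\tag{11}$$

For $j\notin S$ we have $r_j=X_j^T(y-X_Sb)$.

We claim that the conclusion of both theorems follows from

$$\|r_j\|<\lambda_j\quad(j\in[G]),\qquad\|D_g\beta_g^*+r_g\|>\lambda_g\quad(g\in S).\tag{12}$$

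Suppose that $t=\|x_g\|/\lambda_g\le1$ for some $g\in S$. By (11),

$$D_g\beta_g^*+r_g=D_gb_g+u_g=\tfrac12\big[(3-t^2)I-(1-t^2)D_g\big]x_g.$$

The right side has norm at most $\lambda_gt(3-t^2)/2\le\lambda_g$, contradicting (12). Hence $\|x_g\|>\lambda_g$, so $b_g\ne0$ and $u_g=\lambda_gb_g/\|b_g\|$. Lemma 3.1 now applies. Moreover, (11) gives $\|e_g\|\le\frac43\cdot2\lambda_g\le3\lambda_g$. This proves the claim.

**Proof of Theorem 2.1.** Let $e^{(j)}$ solve (10) with $w$ replaced by its projection onto the orthogonal complement of the range of $X_j$. Given $\beta^*$, this vector is independent of $\xi_j$. Consider the following events, each required for all $j\in[G]$:

$$\begin{aligned}
E_2:\ &\|H_je\|\lesssim\kappa\lambda_j,\ \text{with the constant of Lemma 3.5};\\
E_3:\ &\sigma^2\big(d_j-2.3\sqrt{d_j\ell}\big)\le\|\xi_j\|^2\le\sigma^2\big(\sqrt{d_j}+1.6\sqrt\ell\big)^2;\\
E_4:\ &|\langle\xi_j,v\rangle|\le1.6\,\sigma\sqrt\ell\,\|v\|\quad\text{for }v=D_j\beta_j^*\text{ and for }v=H_je^{(j)}.
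\end{aligned}$$

We have $\xi_j\sim\mathcal N(0,\sigma^2D_j)$, with $\operatorname{tr}D_j=d_j$ and $\|D_j\|\le5/4$. By [17, Lemma 1],

$$\Pr\big\{\|\xi_j\|^2/\sigma^2<d_j-2\|D_j\|_F\sqrt\ell\big\}\le\exp(-\ell).$$

Gaussian concentration bounds each of the other five one-sided failure probabilities in $E_3$ and $E_4$ by $\exp(-\ell)$. With Lemmata 3.2 and 3.5,

$$\Pr(E_1^c)+\sum_{i=2}^4\Pr(E_i^c\mid E_1)\le2p^{-5}+6G\exp(-\ell)\le\alpha.$$

Assume that all four events occur, and fix $j$. Lemma 3.6 and $\|\xi_j\|\le\lambda_j$ give $\|H_j(e-e^{(j)})\|\lesssim\kappa^2\lambda_j$. Thus $\|H_je^{(j)}\|\lesssim\kappa\lambda_j$, and $E_4$ gives $|\langle\xi_j,H_je\rangle|\lesssim\kappa\lambda_j(\sigma\sqrt\ell+\kappa\lambda_j)$. Consequently

$$\|H_je\|\le C_1\kappa\lambda_j,\qquad\big|\|r_j\|^2-\|\xi_j\|^2\big|\le C_1\kappa\lambda_j(\sigma\sqrt\ell+\kappa\lambda_j),\tag{13}$$

where $C_1\ge1$ does not depend on $C_0$. Choose $C_0\ge200C_1^2$. Then decrease $c_0$ so that $C_0c_0^2\le1$, which also gives $C_1c_0\le1/10$.

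Put $\Lambda^2=\lambda_j^2-\sigma^2d_j$. Assumption $A_2$ yields

$$\Lambda^2\ge2\sigma\sqrt\ell\,(\lambda_j+\sigma\sqrt{d_j})\ge4\sigma^2(\sqrt{d_j\ell}+\ell),$$

$$\Lambda^2\ge\lambda_j^2\big(1-(1+C_0\kappa^2)^{-2}\big)\ge\tfrac12C_0\kappa^2\lambda_j^2.$$

The two right sides in (13) are therefore at most $\Lambda/10$ and $\Lambda^2/10$. Also, $E_3$ gives $|\|\xi_j\|^2-\sigma^2d_j|\le0.8\Lambda^2$. Hence

$$\big|\|r_j\|^2-\sigma^2d_j\big|\le0.9\Lambda^2,$$

and in particular $\|r_j\|<\lambda_j$.

If $j\in S$, put $v=D_j\beta_j^*$. Then $\|v\|\ge3\Lambda$ by $A_3$. By $E_4$ and (13), $|\langle v,r_j\rangle|\le0.9\Lambda\|v\|$. Therefore

$$\|v+r_j\|^2-\lambda_j^2\ge\|v\|^2-1.8\Lambda\|v\|-1.9\Lambda^2>0.$$

This establishes (12). ∎

**Proof of Theorem 2.2.** Let $v_g=\lambda_g\beta_g^*/\|\beta_g^*\|$ and $W_j=H_j(I+K)^{-1}$, so that $\|W_j\|\le2\tau$. By (11),

$$H_je=W_j\xi_S-W_jv+W_j(v-u).$$

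The $v_g$ are independent and centered, so Lemma 3.3(ii) with $P=I$ gives $\mathbb E\|W_jv\|^2\lesssim\theta^2\lambda_{\max}^2$. Take a unit vector $z$ with $\|W_jv\|=\langle z,W_jv\rangle$. Changing $v_h$ lowers this norm by at most $2\lambda_{\max}\|(W_j^Tz)_h\|$. The squares of these bounds sum to at most $16\tau^2\lambda_{\max}^2$.

Now use fact (F3) of Section 3.1 for $W_jv$ and Gaussian concentration for $W_j\xi_S$. With conditional probability at least $1-p^{-5}$, for all $j$,

$$\|W_jv\|+\|W_j\xi_S\|\lesssim\lambda_{\max}(\theta+\tau\sqrt L)+\sigma\tau(\sqrt{d_j}+\sqrt L)\lesssim\kappa\lambda_j.$$

On $E_3$ we have $\|\xi_j\|\le0.8\lambda_j$. By (11),

$$\|x-\beta_S^*\|=\|e+u\|\le2\|\xi_S\|+3\|u\|\le5\sqrt s\,\lambda_{\max}.$$

Since $\|\beta_g^*\|\ge2\lambda_g$, we also have

$$\|u_g-v_g\|\le4\lambda_g\|x_g-\beta_g^*\|/\|\beta_g^*\|.$$

This is immediate if $\|x_g-\beta_g^*\|\ge\|\beta_g^*\|/2$. Otherwise $u_g=\lambda_gx_g/\|x_g\|$, and it follows from the triangle inequality.

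The strength assumption and $\tau\lesssim\eta$ now give $\|W_j(v-u)\|\lesssim\lambda_{\min}/C_0$. After enlarging $C_0$ and decreasing $c_0$, we obtain $\|H_je\|<0.2\lambda_j$. Hence $\|r_j\|<\lambda_j$ and $\|D_g\beta_g^*+r_g\|\ge(\frac34C_0-1)\lambda_g>\lambda_g$. So (12) holds with probability at least $1-\alpha$. ∎

### 3.1. Useful Lemmata

We use the Efron–Stein, Gaussian Poincaré, Gaussian concentration, symmetrization and contraction inequalities in their standard forms [14]. We also use the following facts.

- **(F1)** [13, Theorem 1.1] For independent positive semidefinite $k\times k$ matrices with $\|Y_i\|\le B$,
$$\Pr\Big\{\Big\|\sum Y_i\Big\|>2\Big\|\sum\mathbb EY_i\Big\|+Bt\Big\}\le k\exp(-t).$$
- **(F2)** [13, Theorem 1.5] Let $B_i$ be fixed matrices with at most $p$ rows and columns. For independent random signs or standard Gaussians $\varepsilon_i$,
$$\Pr\Big\{\Big\|\sum\varepsilon_iB_i\Big\|>t\Big\}\le2p\exp\Big(-\frac{t^2}{2\sum\|B_i\|^2}\Big).$$
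- **(F3)** [14, Theorem 6.7] Let $Z$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$th variable. If $\sum(Z-Z_i)^2\le V$, then $\Pr\{Z>\mathbb EZ+t\}\le\exp(-t^2/(2V))$.
- **(F4)** [14, Theorem 6.12] Let $Z=\sup_f\sum_i\zeta_ia_{f,i}$, with independent $\zeta_i\in\{0,1\}$ and $0\le a_{f,i}\le B$. Then $Z/B$ is self-bounding, so $\Pr\{Z>2\mathbb EZ+Bt\}\le\exp(-t)$.
- **(F5)** Dual Sudakov inequality [15, Section 3.3]. Let $q$ be a seminorm on $\mathbb R^G$ and $z$ a standard Gaussian vector. The Euclidean unit ball has a $t$-net for $q$ of log-cardinality $\lesssim(\mathbb Eq(z))^2/t^2$.
- **(F6)** [16, Theorem 1] Let $(\zeta_g)$ be independent, and let $(\zeta'_g)$ be an independent copy. There is an absolute $C$ such that, for all Banach-valued functions $f_{gh}$,
$$\Pr\Big\{\Big\|\sum_{g\ne h}f_{gh}(\zeta_g,\zeta_h)\Big\|\ge t\Big\}\le C\Pr\Big\{C\Big\|\sum_{g\ne h}f_{gh}(\zeta_g,\zeta_h')\Big\|\ge t\Big\}.$$

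The first lemma controls the random support.

**Lemma 3.2.** *If M1 holds and $\mu_I\le1/4$, then (6) holds with probability at least $1-p^{-5}$.*

*Proof.* Put $\delta=s/G$ and $a^2=(G-1)\bar\mu_B^2$, so that $\delta a^2\le\eta^2$. We may assume $a>0$. The matrix $H$ is a difference of two positive semidefinite matrices of norm at most $\|X\|^2$, so $\delta\|H\|\le\gamma$.

Each estimate below can be made to fail with probability at most $p^{-A}$, for any fixed $A$, by enlarging its constant. We may therefore fix $j$ and $m$ in the definition of $\Gamma$ and take a union bound at the end.

*Step 1: reduction.* The quantities $\tau,\rho,\Gamma$ increase with $S$, and $s$ is a median of the binomial law with parameters $(G,\delta)$. At the cost of a factor 2 in probability, we may thus select each group independently with probability $\delta$.

Let $B_{gh}=H_{jg}(4N_g)^mH_{gh}$. Then $B_{gg}=0$ and $\|B_{gh}\|\le\|H_{jg}\|\|H_{gh}\|$. By (F6), it suffices to take two independent such sets $U,V$ and bound $\|H_{UV}\|$ and

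$$\Gamma(U,V)=\max_{c\in[-1,1]^G}\Big(\sum_{h\in V}\Big\|\sum_{g\in U}c_gB_{gh}\Big\|^2\Big)^{1/2}.$$

Here (F6) applies because $\Gamma(U,V)$ is a norm of the array $(1_{g\in U}1_{h\in V}B_{gh})_{g,h}$.

*Step 2: $\tau$ and $\rho$.* The scalar case of (F1) gives

$$\max_g\sum_{h\in V}\|H_{gh}\|^2\lesssim\delta a^2+\mu_B^2L\le\eta^2.\tag{14}$$

This is the bound on $\tau$. Applying (F1) to the block columns of $H$ gives $\|H_{[G]V}\|^2\lesssim\delta\|H\|^2+a^2L$. Now condition on $V$ and apply it to the block rows:

$$\|H_{UV}\|^2\lesssim\delta\|H_{[G]V}\|^2+\eta^2L\lesssim\gamma^2+\eta^2L.$$

*Step 3: sampling the index $h$.* Define seminorms on $\mathbb R^G$ by

$$q_h(z)=\Big\|\sum_gz_gB_{gh}/\|H_{jg}\|\Big\|,$$

omitting terms with $H_{jg}=0$. The matrix inside the norm is the $h$th block of $ZH$, where $Z=[z_gH_{jg}(4N_g)^m/\|H_{jg}\|]_g$ satisfies $\|Z\|_F^2\le d\|z\|^2$. For $\|z\|\le1$, this observation and the Cauchy–Schwarz inequality give, respectively,

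$$\sum_{h\in[G]}q_h(z)^2\le d\|H\|^2,\qquad q_h(z)\le a.$$

By (F2), the seminorm $q=\max_hq_h$ has Gaussian mean $\lesssim a\sqrt L$.

Let $t_i=2^{-i}a$ for $1\le i\le i_*=\lceil\log_2G\rceil$. By (F5), the unit ball has a $(t_i/4)$-net for $q$ of log-cardinality $\lesssim4^iL$. At each net point, apply (F1) to the number of $h\in V$ with $q_h>3t_i/4$. A union bound shows that, simultaneously for all $i$ and all $\|z\|\le1$,

$$\#\{h\in V:q_h(z)>t_i\}\le2\delta\,\#\{h\in[G]:q_h(z)>t_i/2\}+C4^iL.$$

Multiply by $t_i^2$ and sum over $i$. For $0\le t\le a$ we have

$$t^2\le t_{i_*}^2+4\sum_it_i^21_{t>t_i},\qquad\sum_it_i^21_{t>t_i/2}\le6t^2.$$

It follows that $\sum_{h\in V}q_h(z)^2\lesssim\delta d\|H\|^2+a^2L^2$ on the unit ball. Taking $z_g=c_g\|H_{jg}\|/a$ gives

$$\delta\,\Gamma([G],V)\lesssim\delta a\big(\sqrt{\delta d}\,\|H\|+aL\big)\le\sqrt d\,\eta\gamma+\eta^2L.\tag{15}$$

*Step 4: sampling the index $g$.* Fix $V$ satisfying (14) and (15). Give tuples of matrices the norm $\|(Z_h)_{h\in V}\|_*=(\sum_h\|Z_h\|^2)^{1/2}$. Put $B_g=(B_{gh})_{h\in V}$ and $\zeta_g=1_{g\in U}$. Then

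$$\Gamma(U,V)=\sup_f\sum_g\zeta_g|f(B_g)|,$$

where $f$ ranges over the dual unit ball. Symmetrization and contraction yield

$$\mathbb E_U\Gamma(U,V)\le\delta\,\Gamma([G],V)+2\,\mathbb E\Big\|\sum_g\varepsilon_g\zeta_gB_g\Big\|_*.$$

Applying (F2) for each $h$, and then (14),

$$\mathbb E\Big\|\sum_g\varepsilon_g\zeta_gB_g\Big\|_*^2\lesssim L\delta\sum_g\|H_{jg}\|^2\sum_{h\in V}\|H_{gh}\|^2\lesssim L\eta^4.$$

Finally, $\|B_g\|_*\lesssim\mu_B\eta\le\eta^2$. So (F4) gives $\Gamma(U,V)\lesssim\mathbb E_U\Gamma(U,V)+\eta^2L$, and (15) completes the proof. ∎

In the remaining lemmata, $A_1$ holds with $c_0$ small enough, and $S$ is a fixed support satisfying $E_1$. For a matrix $Y$ with blocks $Y_{gh}\in\mathbb R^{d_g}$, $g,h\in S$, let $\overline Y$ be the $s\times s$ matrix with entries $\|Y_{gh}\|$. The triangle inequality gives $\|Y\|\le\|\overline Y\|$.

**Lemma 3.3.** *Let $P=\operatorname{diag}(P_g)_{g\in S}$ satisfy $\|P\|\le1$. Suppose $P_g=c_gI+T_g$, where $|c_g|\le1$, $\|T_g\|\le1$ and $\operatorname{rank}T_g\le1$. Put $Q=(I+PK)^{-1}$. For every $j\in[G]$:*

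*(i) $\|H_jQY\|_F\lesssim(\tau+\sqrt d\,\tau\rho)\|\overline Y\|$.*

*(ii) If $Y_{gh}=0$ for $g\ne h$, then $\|H_jQY\|_F\lesssim\theta\|Y\|$.*

*Proof.* The matrix $Q_0=(I+PN)^{-1}$ is block diagonal. We have $\|Q_0\|\le4/3$, $\|Q\|\le2$ and

$$Q=Q_0-Q_0PH_SQ=Q_0-Q_0PH_SQ_0+(Q_0PH_S)^2Q.\tag{16}$$

Moreover,

$$\|H_jQ_0Y\|_F^2\lesssim\sum_h\Big(\sum_g\|H_{jg}\|\|Y_{gh}\|\Big)^2\le\tau^2\|\overline Y\|^2.$$

The first identity in (16) and the bound $\|H_j\|_F\le\sqrt d\,\tau$ now prove (i).

For (ii), normalize so that $\|Y\|=\|\overline Y\|=1$, and use the second identity in (16). Its first and last terms contribute $O(\tau)$ and $O(\sqrt d\,\tau\rho^2)$. It remains to bound $H_j(Q_0P)H_S\Theta$, where $\Theta=Q_0Y$ is block diagonal with one column per block and $\|\Theta\|\le4/3$. The $g$th block of $Q_0P$ equals

$$c_g(I+c_gN_g)^{-1}+(I+P_gN_g)^{-1}T_g(I+c_gN_g)^{-1}.$$

The second summand has rank at most one. These summands therefore form a matrix $\Phi_1\Phi_2^T$, where $\Phi_1,\Phi_2$ are block diagonal with one column per block and have bounded norms. Their contribution is at most $\|H_j\Phi_1\|_F\|\Phi_2\|\rho\|\Theta\|\lesssim\tau$.

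The first summand equals $\sum_{m\ge0}4^{-m}c_g(-c_g)^m(4N_g)^m$. By the definition of $\Gamma$, the terms with $m\le p$ contribute $O(\Gamma)$. The others contribute $O(4^{-p}\sqrt d\,\tau\rho)=O(\tau)$. ∎

We come to the main estimate. Let $\nabla_h$ be $e$ minus the solution of (10) obtained when $\beta_h^*$ is replaced by $-\beta_h^*$. Let $\nabla=[\nabla_h]_{h\in S}$ have these vectors as columns. Bounding the columns separately would only give $\|\nabla\|\lesssim\sqrt s\,\lambda_{\max}$.

**Lemma 3.4.** *For every $\beta_S^*$ and every $w$,*

$$R:=\max_{j\in[G]}\|H_j\nabla\|_F\lesssim\theta\lambda_{\max},\qquad\|\nabla\|\lesssim\lambda_{\max}.$$

*Proof.* For $g\ne h$, equation (10) gives

$$(\nabla_h)_g=\Psi_g(x_g)-\Psi_g\big(x_g+(K\nabla_h)_g\big).\tag{17}$$

Thus $\|(\nabla_h)_g\|\le\|(K\nabla_h)_g\|$. For $g=h$, equation (11) gives $\|(\nabla_h)_h\|\le\|(K\nabla_h)_h\|+2\lambda_h$. Hence $\|\nabla_h\|\le\frac12\|\nabla_h\|+2\lambda_h$, and so $\|\nabla_h\|\le4\lambda_{\max}$.

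Since $(K\nabla_h)_g=N_g(\nabla_h)_g+H_g\nabla_h$ and $\|N_g\|\le1/4$, we also have

$$\|(K\nabla_h)_g\|\le\tfrac43\|H_g\nabla_h\|\qquad(g\ne h).\tag{18}$$

Let $P_g=\Psi_g'(x_g)$. These matrices do not depend on $h$, and by (8) they satisfy the hypotheses of Lemma 3.3. Split

$$(I+PK)\nabla=\Delta+Y,$$

where $\Delta$ holds the blocks with $g=h$ and $Y$ holds the others. Then $\|\Delta\|\le\frac32\max_h\|\nabla_h\|\le6\lambda_{\max}$. By (9), (17) and (18),

$$\|Y_{gh}\|\le\frac{3\|H_g\nabla_h\|^2}{\lambda_{\min}}.$$

Every row sum of $\overline Y$ is therefore at most $3R^2/\lambda_{\min}$. The sum of column $h$ is at most $3\|H_S\nabla_h\|^2/\lambda_{\min}\le48\rho^2\lambda_{\max}^2/\lambda_{\min}$. The spectral norm of a non-negative matrix is at most the geometric mean of its largest row sum and largest column sum. Hence

$$\|\overline Y\|\le12\rho\omega R.$$

Apply Lemma 3.3 to $\nabla=Q\Delta+QY$. Since $\rho(\tau+\sqrt d\,\tau\rho)\le\theta$, we obtain

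$$R\le C\theta\lambda_{\max}+C\omega\theta R.$$

By (7), $C\omega\theta\le1/2$ when $c_0$ is small, which proves the first assertion. The second follows from $\|\nabla\|\le2(6\lambda_{\max}+12\rho\omega R)$. ∎

**Lemma 3.5.** *Assume M2 and $A_2$. With conditional probability at least $1-p^{-5}$, we have $\|H_je\|\lesssim\kappa\lambda_j$ for all $j\in[G]$.*

*Proof.* By M2 we may write $\beta_g^*=\varepsilon_g\tilde\beta_g$, with independent uniform signs $\varepsilon_g$ that are independent of $\tilde\beta$. Condition on $\tilde\beta$, and let $\bar e(w)=\mathbb E_\varepsilon\,e$.

Fix $w$ and put $Z=\|H_j(e-\bar e(w))\|$. The Efron–Stein inequality, applied to each coordinate, gives

$$\mathbb E_\varepsilon Z^2\le\tfrac14\mathbb E_\varepsilon\|H_j\nabla\|_F^2\lesssim\theta^2\lambda_{\max}^2.$$

Choose a unit vector $z$ with $Z=\langle z,H_j(e-\bar e(w))\rangle$. Flipping $\varepsilon_h$ lowers $Z$ by at most $|\langle z,H_j\nabla_h\rangle|$. By Lemma 3.4, the squares of these numbers sum to at most $\|H_j\nabla\|^2\lesssim\tau^2\lambda_{\max}^2$. So (F3) gives

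$$Z\lesssim\lambda_{\max}(\theta+\tau\sqrt L)$$

with probability at least $1-p^{-7}$.

The map $\bar e$ is odd and 3-Lipschitz, so $\mathbb E\,\bar e(w)=0$. The Gaussian Poincaré inequality, applied to each row of $H_j$, gives

$$\mathbb E\|H_j\bar e(w)\|^2\le9\sigma^2\|H_j\|_F^2\le9\sigma^2d_j\tau^2.$$

The function $w\mapsto\|H_j\bar e(w)\|$ is $3\tau$-Lipschitz. Hence, with probability at least $1-p^{-7}$,

$$\|H_j\bar e(w)\|\lesssim\sigma\tau(\sqrt{d_j}+\sqrt L)\lesssim\lambda_j\tau\sqrt L.$$

A union bound over $j$ and (7) finish the proof. ∎

The last lemma shows that the noise in group $j$ has only a second-order effect on $H_je$.

**Lemma 3.6.** *For every $j\in[G]$, $\|H_j(e-e^{(j)})\|\lesssim\tau^2\|\xi_j\|$.*

*Proof.* The removed noise component is $X_jD_j^{-1}\xi_j$. Thus $z=e-e^{(j)}$ satisfies $\|z\|\lesssim\|\xi_j\|$. Let $z'$ be $z$ with its $j$th block set to zero. If $j\notin S$, put $z'=z$ and $z_j=0$.

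For $g\in S\setminus\{j\}$, equation (10) and the Lipschitz property of $\Psi_g$ give

$$\|z_g\|\le\big\|H_{gj}(D_j^{-1}\xi_j-z_j)-(Kz')_g\big\|.$$

Consequently $\|z'\|\le\tau\|D_j^{-1}\xi_j-z_j\|+\frac12\|z'\|$, and so $\|z'\|\lesssim\tau\|\xi_j\|$. Since $H_{jj}=0$, we have $\|H_jz\|=\|H_jz'\|\le\tau\|z'\|$. ∎

### 3.2. Proof of Proposition 2.3

**(a)** Draw the active groups independently and uniformly from $\{\pm r/\sqrt d\}^d$. Reveal $s-1$ of them, chosen at random, together with their values. The remaining index is uniform over $G'$ candidates.

After subtracting the revealed part, let $\mathbb P_g$ be the law of the data when the remaining index is $g$. Let $\mathbb P_0=\mathcal N(0,\sigma^2I)$. Convexity gives $\mathrm{KL}(\mathbb P_g\|\mathbb P_0)\le r^2/\sigma^2$. For independent draws $\beta,\beta'$ of the group, the bound $\mathrm{KL}\le\log(1+\chi^2)$ gives

$$\mathrm{KL}(\mathbb P_g\|\mathbb P_0)\le\log\mathbb E\exp\big(\langle\beta,D_g\beta'\rangle/\sigma^2\big)\le\frac{r^4}{\sigma^4d}.$$

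The last step uses $\cosh t\le\exp(t^2/2)$ and $\|D_g\|\le5/4$. At least one of the two bounds is at most $\frac14\log G'$. By Fano's inequality, the success probability is at most $\frac14+\log2/\log G'\le\frac12$.

**(b)** Split the first $dk$ groups into $d$ classes of size $k$. For $i\in[d]$, define three unit vectors in $\mathbb R^p$, each equal to a positive constant on its support:

- $\mathsf a_i$ is supported on the first coordinates of the groups in class $i$;
- $\mathsf b_i$ is supported on the $i$th coordinates of groups $dk+1,\dots,2dk$;
- $\mathsf c_i$ is supported on the $i$th coordinate of group $G$.

Set

$$H=\frac1{\sqrt2}\sum_{i=1}^d\big[(\mathsf a_i+\mathsf c_i)\mathsf b_i^T+\mathsf b_i(\mathsf a_i+\mathsf c_i)^T\big].$$

Its diagonal blocks vanish, its non-zero eigenvalues are $\pm1$, and its largest block norm is $(2dk)^{-1/2}$. Hence $I+H=X^TX$ for a dictionary with $n=p-d$ and the stated parameters.

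Take $\beta_g^*=\varepsilon_g(r,0,\dots,0)^T$ on $S$, with independent uniform signs. Suppose that $G\notin S$, so that $\|K\|\le2^{-1/2}$. Put $z=\beta_S^*/r$ and $v=(I+K)^{-1}z$.

If a solution of (2) has support $S$, it satisfies (11) with $u_g=\lambda b_g/\|b_g\|$. Its error stays bounded as $r\to\infty$, so $u\to\lambda z$. Dual feasibility at group $G$ therefore fails for all large $r$ whenever

$$\|X_G^T\Pi w+\lambda H_Gv\|>\lambda,\tag{19}$$

where $\Pi$ projects onto the orthogonal complement of the range of $X_S$.

Restrict $\mathsf a_i$ and $\mathsf b_i$ to $S$. Let $\pi_i=\|\mathsf a_i\|^2$ and $\pi_0=\|\mathsf b_i\|^2$; the latter does not depend on $i$. For $i\ge2$, the equation $(I+K)v=z$ gives

$$\langle\mathsf a_i,v\rangle+\frac{\pi_i}{\sqrt2}\langle\mathsf b_i,v\rangle=\langle\mathsf a_i,z\rangle,\qquad\langle\mathsf b_i,v\rangle+\frac{\pi_0}{\sqrt2}\langle\mathsf a_i,v\rangle=0.$$

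Solving these equations,

$$(H_Gv)_i=\frac{\langle\mathsf b_i,v\rangle}{\sqrt2}=-\frac{\pi_0\langle\mathsf a_i,z\rangle}{2-\pi_0\pi_i},\qquad\text{so}\qquad\|H_Gv\|^2\ge\frac{\pi_0^2}4\sum_{i\ge2}\langle\mathsf a_i,z\rangle^2.$$

Given $S$, the last sum has mean $\Sigma=\sum_{i\ge2}\pi_i$ and variance at most $2\Sigma$. Let $\delta=s/G$. The counts $dk\pi_0$ and $k\Sigma$ are hypergeometric, with means $\delta dk$ and $\delta(d-1)k$ and variances at most their means.

As $d\to\infty$ we have $\delta\to0$ and $\delta d\to\infty$, uniformly in $k$. By Chebyshev's inequality, with probability $1-o(1)$ we have $G\notin S$ and

$$\|H_Gv\|^2\ge(1-o(1))\,\delta^3d/4\ge2-o(1).$$

On this event, the symmetry of $w$ shows that (19) has conditional probability at least $1/2$. Fatou's lemma, as $r\to\infty$, completes the proof.

**(c)** Let the columns of the first $G-1$ groups be orthonormal. Let the first column of $X_G$ be the normalized sum of their first columns. Let its second column be orthogonal to all other columns. Then $\mu_I=0$, $\|X\|^2=2$ and $\mu_B^2=1/(G-1)$. So $A_1$ holds for $s=\lfloor cG/L\rfloor$, with $c$ small and $G$ large.

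Put $t=s^{1/4}/\sqrt L$. Let the active groups independently equal $(\sigma t,0)^T$ or $(-2\sigma t,0)^T$, with probability $1/2$ each. This signal obeys M2′.

Condition on $S$, with $G\notin S$. If a solution has support $S$, then $u_g=\lambda(\beta_g^*+\xi_g)/\|\beta_g^*+\xi_g\|$ for $g\in S$. Dual feasibility at group $G$ then requires $|Z|\le\lambda$, where

$$Z=\frac1{\sqrt{G-1}}\Big(\sum_{g\in S}u_{g,1}+\sum_{g\notin S,\ g<G}\xi_{g,1}\Big).$$

Let $z$ be standard Gaussian in $\mathbb R^2$, and let $\phi$ be the angle between $(t,0)$ and $(t,0)+z$. As $t\to\infty$, the quantity $t^2(1-\cos\phi)$ tends to $z_2^2/2$ and is at most $2\|z\|^2$. Dominated convergence gives $\mathbb E\cos\phi=1-(1+o(1))/(2t^2)$.

It follows that $\mathbb Eu_{g,1}=-(3/16+o(1))\lambda/t^2$. Hence $|\mathbb EZ|\asymp\lambda\sqrt L$, whereas $\operatorname{Var}Z\le\lambda^2+\sigma^2\le2\lambda^2$. Since $\Pr\{G\in S\}\to0$, Chebyshev's inequality proves the claim. ∎

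*Remark.* In the dictionary of part (c), take the directions $(4/5,3/5)$ and $(-3/5,-4/5)$ with equal probability, and take very large norms. Every entry has a centered sign. Yet $\mathbb Eu_{g,1}$ is close to $\lambda/10$, so the same argument shows that recovery fails. Centering the entrywise signs therefore cannot replace centering the directions.

## 4. CONCLUSION

For signals with a random support and random group signs, the group Lasso recovers the group-level support at a signal strength that does not grow with the number of active groups. The dictionary conditions are computable and, up to absolute constants, weaker than those of [1, 2]. The strength has minimax order in the range described in Section 2, and the power of the group size in (5) is optimal.

We have not computed the constants $c_0$ and $C_0$. For $d\ge L$, a factor $L^{2/3}$ separates (5) from Proposition 2.3(b). Under M2′, the worst-case power of $s$ in the required strength is only shown to lie between $1/4$ and $1/2$.
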